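# Monotone and robust diffusion distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion distances are expected to shrink when connections are added to a graph, and to be insensitive to noise on its weights. We determine which combinations of time scales have these properties on all finite weighted graphs. With the distances $D_t$ normalized by the degrees, a nonnegative combination $\sum_{t\ge0}w_tD_t^2$ never increases under the addition of weight if and only if $(w_t)_{t\ge1}$ is completely monotone and $w_0\ge3w_1-3w_2+w_3$. For the distance defined by an arbitrary nonnegative function of the squared eigenvalues, we compute the worst-case distortion under multiplicative noise, up to constants depending only on the noise level. When a nonnegative combination has infinite distortion, arbitrarily small noise can multiply even the diameter of some data set by an arbitrarily large factor. Finally, we find the order of the least worst-case distortion compatible with dimensionality reduction on a periodic grid.

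*Keywords:* Diffusion metric; Spectral distances; Rayleigh monotonicity; Moment sequences; Dimensionality reduction

## 1. Introduction

The weights of a graph built from data are seldom known exactly, so a distance extracted from the graph should respond to them in a controlled way. Effective resistance is the model case. By Rayleigh's law [2] it can only decrease when a weight increases. It follows that changing every weight by at most a factor $\Lambda$ changes it by at most that factor, whatever the size of the graph.

Coifman and Lafon [1] introduced the diffusion distances $D_t$, which compare two points through the laws of the random walks started from them. In Sections 2.4 and 6 of their paper, they argue informally that these distances decrease as paths are added and are robust to noise, and they propose merging all times into a single geometry. Commute times arise from such a summation [3]. Other weightings of the spectrum, such as the biharmonic distance [4], are common in shape analysis [5,6].

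Some sufficient conditions for the two properties are classical. Distances built from resolvents, like the forest metrics of Chebotarev and Shamis [7], are monotone because inversion reverses the order of positive matrices. For general matrices, the theorems of Löwner [8] and Donoghue [9] single out mixtures of resolvents. These theorems give no necessary condition here, since our matrices are Markov and are tested only on differences of two point masses. More recent stability estimates for diffusion operators and their eigenspaces rely on a spectral gap or a manifold model [10,11]. On the negative side, von Luxburg, Radl and Hein [12] showed that commute times on large random neighborhood graphs reduce to a function of the degrees.

In this paper we give necessary and sufficient conditions for both properties, over the class of all finite weighted graphs. To our knowledge these conditions are new. In each case the Markov structure enlarges the class obtained from resolvents. For example, $3D_0^2+D_1^2$ is monotone, and the constant $3$ cannot be lowered. Likewise, certain band-pass filters define robust distances. On the other hand, no single $D_t$ with $t\ge1$ has either property.

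Section 2 fixes the definitions. Section 3 classifies the monotone combinations. Section 4 computes the distortion caused by noise and describes what happens when it is infinite. Section 5 relates distortion to dimensionality reduction. The proofs are in the appendices.

## 2. Spectral distances

### 2.1. The random walk

A *kernel* is a symmetric function $k\ge0$ on $X\times X$, where $X$ is finite, whose graph is connected and not bipartite. Loops are allowed. Set $d(x)=\sum_yk(x,y)$ and $p(x,y)=k(x,y)/d(x)$. Let $P$ be this Markov matrix and let $p_t$ denote the entries of $P^t$. The eigenvalues of $P$ are ordered so that $1=\lambda_0>|\lambda_1|\ge|\lambda_2|\ge\cdots$, and the eigenfunctions $\psi_l$ are orthonormal in $\ell^2(d)$. For $t\ge0$,
$$D_t(x,y)^2=\sum_u\frac{(p_t(x,u)-p_t(y,u))^2}{d(u)}=\sum_{l\ge1}\lambda_l^{2t}\big(\psi_l(x)-\psi_l(y)\big)^2 .$$
In particular, $D_0(x,y)^2=1/d(x)+1/d(y)$ for $x\ne y$.

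The squared distance of [1] is ours multiplied by the volume $\sum_xd(x)$, just as commute time is resistance multiplied by volume. This factor affects only the constants in our distortion bounds. For monotonicity it has to be removed: a monotone quantity that is invariant under $k\mapsto ck$ is constant on positive kernels.

### 2.2. Combining the scales

A *multiplier* is any function $\varphi:[0,1)\to[0,\infty)$ that is not identically zero. It defines the pseudometric
$$\rho_\varphi(x,y)^2=\sum_{l\ge1}\varphi(\lambda_l^2)\big(\psi_l(x)-\psi_l(y)\big)^2 .$$
When the spectrum of $P$ is nonnegative, as it is for Gaussian weights, every nonnegative function of the eigenvalues can be written this way.

A *profile* is a nonzero sequence $w_t\ge0$, $t\ge0$, such that $\varphi(s)=\sum_tw_ts^t$ converges for $s<1$. In this case we write
$$\rho_w^2=\rho_\varphi^2=\sum_{t\ge0}w_tD_t^2 .$$
The constant profile gives the effective resistance of the two-step walk.

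### 2.3. Two requirements

A tilde marks quantities computed from a second kernel $\tilde k$ on the same set. A profile is *monotone* if $k\le\tilde k$ always implies $\tilde\rho_w\le\rho_w$.

For $\Lambda>1$, two kernels are *$\Lambda$-close* if $\Lambda^{-1}k\le\tilde k\le\Lambda k$. The *distortion* $\operatorname{dist}_\Lambda(\varphi)$ is the least $C$ such that $\tilde\rho_\varphi\le C\rho_\varphi$ for all $\Lambda$-close kernels on all finite sets. It is infinite if there is no such $C$, and $\varphi$ is *robust* if it is finite.

Multiplying $k$ by $c$ divides $\rho_\varphi^2$ by $c$. Hence the distortion is always at least $\sqrt\Lambda$, and monotone profiles attain this value.

## 3. Monotone combinations

Recall that $(w_t)_{t\ge1}$ is *completely monotone* if
$$\sum_{i=0}^j(-1)^i\binom ji w_{t+i}\ge0\qquad(t\ge1,\ j\ge0).$$
By Hausdorff's theorem [13, Section VII.3], this is equivalent to $w_t=\int s^{t-1}d\sigma(s)$ for all $t\ge1$, where $\sigma$ is a finite positive measure on $[0,1]$.

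**Theorem 1.** *A profile $w$ is monotone if and only if $(w_t)_{t\ge1}$ is completely monotone and*
$$w_0\ge3w_1-3w_2+w_3. \tag{1}$$

The proof is in Appendix A. Mixtures of resolvents correspond to sequences that are completely monotone from $t=0$ on, which imposes infinitely many inequalities on $w_0$. Only the one of order three is needed. Three cases illustrate the result.

- **Finitely many times.** The measure $\sigma$ must be carried by $0$. The monotone finite combinations are therefore exactly $w_0D_0^2+w_1D_1^2$ with $w_0\ge3w_1$.
- **Geometric weights.** For $0\le a\le1$ and $c\le1$, the nonzero combination $\sum_ta^tD_t^2-cD_0^2$ is monotone exactly when $c\le(1-a)^3$. The term $D_0^2$ is the one that dominates the resistance in [12]. At $a=1$, none of it can be subtracted.
- **Power weights.** The profile $(t+1)^a$ is monotone exactly when $a\le0$.

## 4. Robustness to noise

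### 4.1. The distortion of a multiplier

Define
$$\kappa(\varphi)=\sup_{s,s'\in[0,1)}\frac{\varphi(s')}{\varphi(s)}\,\min\left(\frac{1-s'}{1-s},\frac{1-s}{1-s'}\right),$$
with $\kappa(\varphi)=\infty$ if $\varphi$ vanishes somewhere.

**Theorem 2.** *For every multiplier $\varphi$ and every $\Lambda>1$,*
$$\tfrac13\big(1-\Lambda^{-1}\big)\sqrt{\kappa(\varphi)}\ \le\ \operatorname{dist}_\Lambda(\varphi)\ \le\ 3\Lambda^5\sqrt{\kappa(\varphi)} .$$
*The lower bound already holds for kernels on four points.*

The proof is in Appendix B, and it requires no regularity of $\varphi$.

For example, $(1-s)^a$ is robust exactly when $|a|\le1$, and a multiplier that discards part of the interval $[0,1)$ is never robust. The band-pass multipliers $(1-s)/(1-s+\zeta)^2$ are robust uniformly in $\zeta>0$. They tend to zero as $s\to1$, so they are not comparable to any mixture of resolvents. Their stability comes from the maximum principle.

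### 4.2. A dichotomy for profiles

For a profile, $\varphi$ is nondecreasing, and so
$$\kappa(\varphi)=\sup_{s\le s'}\frac{(1-s')\varphi(s')}{(1-s)\varphi(s)}. \tag{2}$$
Thus $\kappa$ measures how much the Abel means of $w$ can grow with the time horizon.

One might hope that an infinite distortion concerns only pairs of points that were unusually close to begin with. The next result shows otherwise. Put
$$H(\mu)=\sum_tw_t(1-\mu)^{2t},$$
and call $w$ *doubling* if $H(\mu/2)\le C_0H(\mu)$ on $(0,1]$ for some $C_0$.

**Theorem 3.** *Let $w$ be a profile with multiplier $\varphi$, and let $\kappa=\kappa(\varphi)$.*

(a) *If $\kappa<\infty$, there is a monotone profile $w^*$ such that $\rho_w^2/(2\kappa)\le\rho_{w^*}^2\le2\rho_w^2$ for every kernel.*

(b) *If $\kappa=\infty$, then for all $\Lambda>1$ and $C<\infty$ there are $\Lambda$-close kernels with $\operatorname{diam}\tilde\rho_w>C\operatorname{diam}\rho_w$.*

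(c) *Suppose that $\kappa=\infty$ and $w$ is doubling. Let $y_1,\dots,y_m$ and $\tilde y_1,\dots,\tilde y_m$ be probability vectors in $\mathbb R^r$. For all $\Lambda>1$ and $\varepsilon>0$ there are $\Lambda$-close kernels, both giving diameter at most $2$, and points $x_1,\dots,x_m$ such that, for all $i,j$,*
$$\big|\rho_w(x_i,x_j)-\|y_i-y_j\|_2\big|\le\varepsilon,\qquad\big|\tilde\rho_w(x_i,x_j)-\|\tilde y_i-\tilde y_j\|_2\big|\le\varepsilon .$$

The proof is in Appendix C. Every finite Euclidean configuration is similar to a family of probability vectors. Part (c) therefore says that arbitrarily small noise can turn any shape into any other, at a scale comparable to that of the whole data set. It applies to $w_t=(t+1)^a$ for every $a>0$, since then $H(\mu)\asymp\mu^{-1-a}$. The case $a=1$ is the biharmonic distance of the two-step walk.

## 5. The cost of dimensionality reduction

The coordinates $\varphi(\lambda_l^2)^{1/2}\psi_l$ realize $\rho_\varphi$ as a Euclidean distance, and dimensionality is reduced by keeping the first few [1, Section 2.5]. Let $x$ and $y$ be drawn independently from the stationary law. The contribution of the $l$th coordinate to the mean of $\rho_\varphi(x,y)^2$ is then proportional to $\varphi(\lambda_l^2)$. We say that $\varphi$ *reduces $k$ to $m$ coordinates* if the first $m$ carry at least half of this mean:
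$$\sum_{1\le l\le m}\varphi(\lambda_l^2)\ge\sum_{l>m}\varphi(\lambda_l^2). \tag{3}$$

**Theorem 4.** *Let $\gamma_l=(1-\lambda_l^2)^{-1}$. If $\varphi$ reduces some kernel to $m$ coordinates, then the eigenvalues of that kernel satisfy*
$$\operatorname{dist}_2(\varphi)^2\ge\frac1{36}\,\frac{\sum_{l>m}\gamma_l}{\sum_{1\le l\le m}\gamma_l}. \tag{4}$$
*Consider the nearest-neighbor walk on $(\mathbb Z/N\mathbb Z)^r$ with holding probability $1/2$, and let $n=N^r$. The infimum of $\operatorname{dist}_2(\varphi)$ over the multipliers that reduce it to $m$ coordinates is of order*

- *$(n/m)^{1/2-1/r}$ if $r\ge3$ and $m_0(r)\le m\le n/2$, with constants depending only on $r$;*
- *$\sqrt{\log n}$ if $r=2$, $m\ge m_0(2)$ is fixed and $n\to\infty$.*

*These orders are attained by combinations of the form $\sum_tD_t^2+BD_T^2$.*

The proof is in Appendix D. The distortion here is the worst case over all kernels, and need not occur on the grid itself. The last assertion shows that, up to constants, no multiplier does better than one diffusion distance added to the resistance.

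## 6. Conclusion

Over all weighted graphs, monotonicity forces the weights of the positive times to form a moment sequence, and leaves a single inequality at time zero. Robustness is governed by the number $\kappa$. Among profiles, it holds only for those equivalent to a monotone one. On grids of dimension at least two, reduction to a fixed number of coordinates forces $\kappa$ to grow with the size of the grid.

Our examples use weights of very different magnitudes. We have not determined the corresponding classes for unweighted graphs or for Gaussian kernels, and they may be larger.

## Appendix A. Proof of Theorem 1

Fix $x\ne y$ and let $b=\delta_x-\delta_y$. Let $K$ be the matrix of $k$ and $\mathsf D=\operatorname{diag}(d)$. For $|z|<1$ put $g_z=(\mathsf D-zK)^{-1}b$, so that
$$d(u)g_z(u)=\sum_{t\ge0}z^t\big(p_t(x,u)-p_t(y,u)\big),\qquad b^Tg_z=\sum_{l\ge1}\frac{(\psi_l(x)-\psi_l(y))^2}{1-z\lambda_l}. \tag{A.1}$$
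These functions extend holomorphically to $|z|<1/|\lambda_1|$.

For functions holomorphic near the closed unit disc, define
$$\mathcal W\Big[\sum_jc_jz^j\Big]=\sum_tw_tc_{2t}.$$
By Cauchy's estimates, $\mathcal W$ is continuous for uniform convergence on any disc of radius greater than $1$. By (A.1), $\rho_w(x,y)^2=\mathcal W[b^Tg_z]$.

The derivative of $b^Tg_z$ with respect to the weight $k(u,v)=k(v,u)$ is $-E_{uv}(z)$, where
$$E_{uv}=g_z(u)^2+g_z(v)^2-2zg_z(u)g_z(v)\quad(u\ne v),\qquad E_{uu}=(1-z)g_z(u)^2 .$$
The Taylor coefficients of $E_{uv}$ decay exponentially, locally uniformly in $k$, so we may differentiate under $\mathcal W$. The segment between two kernels consists of kernels. Consequently $w$ is monotone if and only if
$$\mathcal W[E_{uv}]\ge0\quad\text{for all }k,x,y,u,v. \tag{A.2}$$

We start with the inequality responsible for the order three in (1).

**Lemma 5.** *Define $e$ by $e(z^2)=\frac12(E_{uv}(z)+E_{uv}(-z))$. Then $e(s)\ge(1-s)^3e(0)\ge0$ on $[0,1]$.*

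**Proof.** By continuity it suffices to treat $0\le z<1$. Let $f$ be the generating function of a random positive integer that is odd with probability $a$. Its even and odd parts satisfy $0\le f_{\rm e}\le(1-a)z^2$ and $0\le f_{\rm o}\le az$. The product
$$(1-f(z))(1-f(-z))=(1-f_{\rm e})^2-f_{\rm o}^2$$
is therefore at most $1$, and at least
$$(1-(1-a)z^2)^2-a^2z^2=(1-z^2)^2+a(2-a)z^2(1-z^2)\ge(1-z^2)^2 .$$

Let $f_x$ and $f_y$ be the generating functions of the first positive time at which the walk is at $x$, starting from $x$ and from $y$ respectively. By (A.1) and the Markov property,
$$d(x)g_z(x)=\frac{1-f_y(z)}{1-f_x(z)} .$$
Hence
$$g_z(x)g_{-z}(x)\ge(1-z^2)^2g_0(x)^2, \tag{A.3}$$
and the same holds at $y$. Up to symmetry there are four cases.

1. If $u,v\notin\{x,y\}$, then $e(0)=0$ and $E_{uv}(\pm z)\ge0$.
2. If $u=x$ and $v\notin\{x,y\}$, then $E_{uv}=(1-z^2)g_z(x)^2+(g_z(v)-zg_z(x))^2$. Thus $e(z^2)\ge(1-z^2)g_z(x)g_{-z}(x)$, while $e(0)=g_0(x)^2$.
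3. If $u=v=x$, the arithmetic–geometric mean inequality gives $e(z^2)\ge\sqrt{1-z^2}\,g_z(x)g_{-z}(x)$, and again $e(0)=g_0(x)^2$.
4. If $u=x$ and $v=y$, write $E_{uv}=(1-z)\alpha_z^2+(1+z)\beta_z^2$ with $\alpha_z,\beta_z=(g_z(x)\pm g_z(y))/\sqrt2$. Then $e(0)=g_0(x)^2+g_0(y)^2$, and
$$e(z^2)\ge\sqrt{1-z^2}\,(\alpha_z\alpha_{-z}+\beta_z\beta_{-z})=\sqrt{1-z^2}\,\big(g_z(x)g_{-z}(x)+g_z(y)g_{-z}(y)\big).$$

In the last three cases the claim follows from (A.3). □

**Sufficiency.** Let $\sigma$ be the Hausdorff measure of $(w_t)_{t\ge1}$. By Lemma 5,
$$\mathcal W[E_{uv}]=w_0e(0)+\int\frac{e(s)-e(0)}s\,d\sigma(s)\ge e(0)\Big(w_0-\int(3-3s+s^2)\,d\sigma(s)\Big),$$
where the quotient is extended by continuity to $s=0$. The last bracket equals $w_0-3w_1+3w_2-w_3$, so (A.2) holds.

For the converse we use walks that move almost only forward. An *acyclic chain* is a stochastic matrix $q$ on $\{1,\dots,n\}$ with $q(i,j)=0$ for $j\le i<n$ and $q(n,n)=1$. We denote its absorbing state $n$ by $o$.

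**Lemma 6.** *Given an acyclic chain $q$, define a kernel by $k(i,j)=R^iq(i,j)$ for $i\le j$. As $R\to\infty$, the function $d(u)g_z(u)$ converges uniformly on $|z|\le2$ to the polynomial $\sum_tz^t(q^t(x,u)-q^t(y,u))$.*

**Proof.** The graph is connected and has a loop at $o$. We have $d(i)=R^i(1+O(1/R))$, so $P\to q$. Both matrices preserve the space of row vectors with zero sum, and $q$ is nilpotent on this space. There, $(I-zP)^{-1}\to(I-zq)^{-1}$ uniformly on $|z|\le2$. It remains to apply these operators to $b^T$. □

**Necessity.** Assume (A.2). Let $c(z)=\sum_{j=0}^mc_jz^j$ be a real polynomial, scaled so that $\sum|c_j|\le1$. Take states $x,y,u_m,\dots,u_0,o$, in this order, with deterministic moves $u_m\to\dots\to u_0\to o$. Set
$$q(x,u_j)=\max(c_j,0),\qquad q(y,u_j)=\max(-c_j,0),$$
and send the remaining mass from $x$ and $y$ to $o$. By Lemma 6, $d(u_0)g_z(u_0)\to zc(z)$. Applying (A.2) to the loop at $u_0$ gives
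$$\mathcal W\big[(1-z)z^2c(z)^2\big]\ge0 .$$
Choose $c$ proportional to $z^{t-1}(1-z^2)^j$ or to $z^{t-1}(1-z^2)^j(1+z)$. The even part of the argument of $\mathcal W$ is then a positive multiple of $z^{2t}(1-z^2)^{2j}$ or of $z^{2t}(1-z^2)^{2j+1}$. This proves that $(w_t)_{t\ge1}$ is completely monotone.

Finally, take states $y,u,v,x,o$, in this order, with deterministic moves $y\to u\to x\to o$ and $v\to x$. The only neighbor of $v$ is $x$, so $g_z(v)=zg_z(x)$ and $E_{xv}=(1-z^2)g_z(x)^2$. By Lemma 6, $d(x)g_z(x)\to1-z^2$. Hence $\mathcal W[(1-z^2)^3]\ge0$, which is (1). □

## Appendix B. Proof of Theorem 2

**The lower bound.** The example is a Wheatstone bridge, balanced for $k$ and unbalanced for $\tilde k$.

Take $s\ne s'$ and put $\lambda=\sqrt s$, $\lambda'=\sqrt{s'}$, $a=1-\lambda$, $a'=1-\lambda'$. Define $\theta>0$, $\nu$ and $\eta$ by
$$\theta^2=\tfrac12(1-\Lambda^{-1})^2\min\Big(\frac a{a'},\frac{a'}a\Big),\qquad\nu=\lambda'-\theta^2(\lambda'-\lambda),\qquad\eta=\frac{\theta(\lambda'-\lambda)}{\sqrt{(1-\lambda)(1-\nu)}} .$$
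Then $0<\nu<1$ and $1-\nu\ge a'/2$. Since $|\lambda'-\lambda|\le\max(a,a')$, it follows that $|\eta|\le1-\Lambda^{-1}$.

On $\{x,y,u,v\}$, put loops of weight $\lambda/(1-\lambda)$ at $x,y$ and of weight $\nu/(1-\nu)$ at $u,v$. The other nonzero weights are
$$\tilde k(x,u)=\tilde k(y,v)=\frac{1+\eta}2,\qquad\tilde k(x,v)=\tilde k(y,u)=\frac{1-\eta}2 .$$
Let $k$ be the same kernel with $\eta$ replaced by $0$. The two kernels are $\Lambda$-close and have the same degrees.

The span of $\delta_x-\delta_y$ and $\delta_u-\delta_v$ is invariant under both walks. After these two vectors are normalized in $\ell^2(d)$, $P$ acts as $\operatorname{diag}(\lambda,\nu)$ and $\tilde P$ acts as
$$\begin{pmatrix}\lambda&\theta(\lambda'-\lambda)\\ \theta(\lambda'-\lambda)&\nu\end{pmatrix}.$$
This matrix has the eigenvector $(\theta,1)$, with eigenvalue $\lambda'$. Therefore
$$\rho_\varphi(x,y)^2=\frac{2\varphi(s)}{d(x)},\qquad\tilde\rho_\varphi(x,y)^2\ge\frac{\theta^2}{1+\theta^2}\,\frac{2\varphi(s')}{d(x)} .$$
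Moreover,
$$\frac{\theta^2}{1+\theta^2}\ge\frac{(1-\Lambda^{-1})^2}6\min\Big(\frac{1-s'}{1-s},\frac{1-s}{1-s'}\Big).$$
Taking the supremum proves the lower bound, including the case where $\varphi$ has a zero. The pairs $s=s'$ are covered by $\operatorname{dist}_\Lambda\ge1$.

The upper bound rests on two lemmas. The first says that, for a dipole source, the Dirichlet energy of the potential is stable even when it is a very small part of the total energy.

**Lemma 7.** *Let $L$ be the combinatorial Laplacian of a connected weighted graph, and let $M$ be a positive diagonal matrix. Put $g=(L+M)^{-1}(\delta_x-\delta_y)$ and $\mathcal E=g^TLg$. If each edge weight changes by a factor at most $\Lambda_1$, and each diagonal entry of $M$ by a factor at most $\Lambda_2$, then $\tilde{\mathcal E}\le\Lambda_1\Lambda_2^6\,\mathcal E$.*

**Proof.** Interpolate all weights geometrically over a unit interval, and denote derivatives by a dot. The matrix $T=(L+M)^{-1}M$ has nonnegative entries and row sums $1$. With $h=g-Tg=(L+M)^{-1}Lg$, differentiation gives
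$$\dot{\mathcal E}=(g-2h)^T\dot Lg-2h^T\dot Mg. \tag{B.1}$$

In an $M$-orthonormal basis with $L\phi_l=\nu_lM\phi_l$, the coefficients of $h$ are those of $g$ multiplied by $\nu_l/(1+\nu_l)$. Hence
$$(g-2h)^TL(g-2h)\le\mathcal E,\qquad h^TMg\le\mathcal E .$$
By the Cauchy–Schwarz inequality over the edges, the first term of (B.1) is at most $\mathcal E\log\Lambda_1$.

For the second term, note that $\sum_uM(u)g(u)=0$, so the maximum of $g$ is positive. At a maximum point $(L+M)g>0$, so this point is $x$. Likewise the minimum is negative and is attained at $y$. Summing the equation for $g$ over $\{g>0\}$ gives
$$J:=\sum Mg_+=\sum Mg_-\le1 .$$
Since $g(y)\le Tg\le g(x)$, the negative part of $gh$ is at most $g_+(g(x)-g)+g_-(g-g(y))$. Consequently
$$\sum M(gh)_-\le J\big(g(x)-g(y)\big)-g^TMg\le g^T(L+M)g-g^TMg=\mathcal E .$$
It follows that
$$\sum M|gh|=h^TMg+2\sum M(gh)_-\le3\mathcal E .$$
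Thus $\dot{\mathcal E}\le(\log\Lambda_1+6\log\Lambda_2)\mathcal E$, and we integrate. □

The second lemma is the standard regularization of quasi-concave functions from interpolation theory [14, Section 5.4].

**Lemma 8.** *Let $\Theta>0$ on $(0,1]$ satisfy $\Theta(\tau)\le\kappa\,\Theta(\tau')\max(1,\tau/\tau')$ for all $\tau,\tau'$. There is a finite positive measure $\omega$ on $[0,1]$ such that*
$$\Theta(\tau)/\kappa\le\int\min(1,\tau/a)\,d\omega(a)\le2\Theta(\tau),$$
*where the integrand equals $1$ at $a=0$.*

**Proof.** The function $\Theta^*(\tau)=\inf_{\tau'}\Theta(\tau')(1+\tau/\tau')$ lies between $\Theta/\kappa$ and $2\Theta$. It is concave and nondecreasing, so
$$\Theta^*(\tau)=\Theta^*(0+)+\int_{(0,1]}\min(\tau,a)\,d\beta(a)$$
for a positive measure $\beta$. Take $d\omega=\Theta^*(0+)\delta_0+a\,d\beta$, which has total mass $\Theta^*(1)$. □

**The upper bound.** Let $\kappa=\kappa(\varphi)<\infty$. The function $\Theta(\mu^2)=\mu\varphi(1-\mu)$ satisfies the hypothesis of Lemma 8. Define
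$$\varphi^\sharp(1-\mu)=\int\frac{\mu}{(\mu+\sqrt a)^2}\,d\omega(a).$$
The quantity $\mu^2/(\mu+\sqrt a)^2$ lies between $\frac14\min(1,\mu^2/a)$ and $\min(1,\mu^2/a)$. Hence $\varphi/(4\kappa)\le\varphi^\sharp\le2\varphi$.

Apply Lemma 7 with $L=\mathsf D(I-P^2)$ and $M=\sqrt a\,\mathsf D$. The edge weights of $L$ are $\sum_zk(u,z)k(z,v)/d(z)$, and its graph is connected because that of $k$ is connected and not bipartite. We may take $\Lambda_1=\Lambda^3$ and $\Lambda_2=\Lambda$. With $\mu_l=1-\lambda_l^2$,
$$\mathcal E=\sum_{l\ge1}\frac{\mu_l}{(\mu_l+\sqrt a)^2}\big(\psi_l(x)-\psi_l(y)\big)^2 .$$
This sum therefore changes by a factor at most $\Lambda^9$, and by continuity the same holds for $a=0$. Integrating against $\omega$ gives
$$\tilde\rho_\varphi^2\le4\kappa\,\tilde\rho_{\varphi^\sharp}^2\le4\kappa\Lambda^9\rho_{\varphi^\sharp}^2\le8\kappa\Lambda^9\rho_\varphi^2.\qquad\square$$

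## Appendix C. Proof of Theorem 3

**Part (a).** Since $\varphi$ is nondecreasing, $\Theta(\mu)=\mu\varphi(1-\mu)$ satisfies the hypothesis of Lemma 8. Put $w_t^*=\int(1-a)^t\,d\omega(a)$. This profile is monotone by Theorem 1, and its multiplier is
$$\varphi^*(s)=\int\frac{d\omega(a)}{1-(1-a)s}.$$
The denominator lies between $\max(a,1-s)$ and twice this number. Hence $\varphi/(2\kappa)\le\varphi^*\le2\varphi$.

**Part (b) when $w$ is not doubling.** In this case $H(\mu/\Lambda)/H(\mu)$ is unbounded on $(0,1)$, since otherwise iteration would give doubling. On two points, take an edge of weight $\mu/2$ and loops of weight $1-\mu/2$. The squared diameter is $2H(\mu)$. Replacing $\mu$ by $\mu/\Lambda$ gives a $\Lambda$-close kernel, which proves the claim.

For the remaining statements, we show that $\rho_w$ can reproduce the hitting probabilities of any acyclic chain. The approximation of eigenfunctions by hitting probabilities is familiar from the theory of metastability [15]. We prove the version that we need.

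**Lemma 9.** *Let $w$ be doubling, with $\kappa=\infty$. Let $q$ be an acyclic chain on $\{1,\dots,n\}$, and let $G(x,j)$ be the probability that it visits $j$ when started from $x$, time $0$ included. There are kernels $k_R$ such that*
$$\lim_{R\to\infty}\rho_w(x,y)^2=\sum_{j<n}\big(G(x,j)-G(y,j)\big)^2\quad\text{for all }x,y. \tag{C.1}$$
*If two acyclic chains satisfy $\Lambda^{-1}q\le\tilde q\le\Lambda q$, the corresponding kernels are $\Lambda$-close.*

**Proof.** The function $c(\mu)=\mu H(\mu)$ is positive and continuous on $(0,1]$. By (2), the ratios $c(\mu')/c(\mu)$ with $\mu'<\mu$ are unbounded. For each $R>1$ we can therefore choose $\mu_0>\mu_1>\dots>\mu_n$ with $c(\mu_i)=R^ic(\mu_0)$. Then $H(\mu_{i+1})\ge RH(\mu_i)$, and doubling forces $\mu_{i+1}/\mu_i\to0$ as $R\to\infty$. Set
$$k_R(i,i)=(1-\mu_i)H(\mu_i),\qquad k_R(i,j)=c(\mu_i)q(i,j)\quad(i<j).$$
The numbers $\mu_i$ do not depend on $q$, which gives the last assertion of the lemma.

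We have $d(i)=(1+o(1))H(\mu_i)$. Writing $e_i$ for the coordinate row vectors, row $i$ of $I-P$ is $\mu_i(e_i-q(i,\cdot)+o(1))$ for $i<n$. Row $n$ is $o(\mu_n)$.

*Eigenvalues and eigenfunctions.* Fix $j<n$, and divide row $i$ of $I-P-\zeta\mu_jI$ by $\max(\mu_i,\mu_j)$. Uniformly for bounded $\zeta$, the result converges to the upper triangular matrix with rows
$$e_i-q(i,\cdot)\quad(i<j),\qquad(1-\zeta)e_j-q(j,\cdot),\qquad-\zeta e_i\quad(i>j).$$
The determinant of the limit changes sign at $\zeta=1$, where its null space is spanned by $G(\cdot,j)$. So $I-P$ has an eigenvalue $\nu_j=(1+o(1))\mu_j$, with an eigenfunction $f_j\to G(\cdot,j)$. For large $R$ these $n-1$ eigenvalues are distinct and positive, so they are all the nontrivial ones.

*Norms.* By the Cauchy–Schwarz inequality,
$$\nu_j^2d(i)f_j(i)^2\le(1-p(i,i))\sum_{i'}k_R(i,i')\big(f_j(i)-f_j(i')\big)^2 .$$
The sums on the right add up, over all $i$, to $2\nu_j\|f_j\|_{\ell^2(d)}^2$. For $i>j$ we have $1-p(i,i)=o(\nu_j)$, so these states carry a vanishing fraction of the norm. For $i<j$ we have $d(i)=o(d(j))$. Hence
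$$\|f_j\|^2_{\ell^2(d)}=(1+o(1))H(\mu_j).$$

*Multipliers.* The function $H$ is convex and nonincreasing, so $|H'(\mu)|\le2H(\mu/2)/\mu\le2C_0H(\mu)/\mu$. It follows that $H(\nu_j)/H(\mu_j)\to1$.

The $j$th term of $\rho_w(x,y)^2$ is $H(\nu_j)(f_j(x)-f_j(y))^2/\|f_j\|_{\ell^2(d)}^2$, and (C.1) follows. □

It remains to construct suitable chains $q$ and $\tilde q$. We use the fact that a small bias, repeated many times, can reverse the exit law of a walk. This idea goes back to Benjamini [16] and was applied to mixing times by Ding and Peres [17]. Hermon [18] placed such devices in series, as we do for part (b).

A *switch* tosses a coin an odd number $N$ of times. Its states record the numbers of tosses and of heads, so a passage from its entrance visits $N+1$ states. Heads has probability $1/(1+\Lambda)$ under $q$ and $\Lambda/(1+\Lambda)$ under $\tilde q$. All other transitions will be the same in the two chains, so that $\Lambda^{-1}q\le\tilde q\le\Lambda q$. The majority is tails under $q$ and heads under $\tilde q$, except with a probability $\delta$ that decays exponentially in $N$.

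Since $0\le G\le1$, the right side of (C.1) is at most twice the largest expected number of states visited before absorption.

**Part (b) when $w$ is doubling.** Place $m$ switches in series. A majority of heads leads to the next entrance, a majority of tails leads to $o$, and the last switch always leads to $o$. Choose $N=O_\Lambda(\log m)$ with $\delta\le1/(2m)$.

Under $q$, from any starting point, the expected number of states visited before absorption is at most
$$(N+1)\Big(1+\frac1{1-\delta}\Big)\le3(N+1).$$
The limiting squared diameter is thus at most $6(N+1)$. Under $\tilde q$, the chain started at the first entrance visits each of the $m$ entrances with probability at least $1/2$. The limiting squared distance from this point to $o$ is at least $m/4$. We conclude by taking first $m$ and then $R$ large.

**Part (c).** Take $r$ disjoint directed paths of $\ell$ states, each leading to $o$. Let $x_i$ be the entrance of a switch of its own. On leaving this switch, the chain moves to the start of one of the paths. The path is chosen with law $y_i$ after a majority of tails, and with law $\tilde y_i$ after a majority of heads.

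Under $q$, the path is chosen with law $y_i'=(1-\delta)y_i+\delta\tilde y_i$. The right side of (C.1) for the pair $x_i,x_j$ therefore differs from $\ell\|y_i'-y_j'\|_2^2$ by at most $2(N+1)$. The same holds under $\tilde q$, with the roles of $y$ and $\tilde y$ exchanged. Both limiting squared diameters are at most $2(\ell+N+1)$.

Multiply the kernels by $\ell$, which divides all squared distances by $\ell$. Then take $N$, $\ell$ and $R$ large, in this order. □

## Appendix D. Proof of Theorem 4

We may assume $\kappa=\kappa(\varphi)<\infty$. For $l\le m<l'$, the definition of $\kappa$ gives
$$\varphi(\lambda_l^2)\gamma_{l'}\le\kappa\,\varphi(\lambda_{l'}^2)\gamma_l .$$
Summing over $l$ and $l'$ and using (3), we obtain
$$\kappa\ge\frac{\sum_{l>m}\gamma_l}{\sum_{1\le l\le m}\gamma_l}.$$
Theorem 2 now yields (4).

On the grid, the eigenvalues are $\frac1r\sum_{a=1}^r\cos^2(\pi\xi_a/N)$ with $\xi\in(\mathbb Z/N\mathbb Z)^r$. Counting lattice points gives
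$$c\,(l/n)^{2/r}\le1-\lambda_l\le C\,(l/n)^{2/r}, \tag{D.1}$$
with $c$ and $C$ depending only on $r$.

For $r\ge3$ and $m\le n/2$, it follows that $\sum_{l\le m}\gamma_l\asymp n^{2/r}m^{1-2/r}$ and $\sum_{l>m}\gamma_l\asymp n$. For $r=2$ and fixed $m$, the two sums are of order $n$ and $n\log n$. Together with (4), this proves the lower bounds.

For the upper bounds, let $m\ge m_0$, and put $j=\lfloor m/m_0\rfloor$ and $T=\lceil(n/j)^{2/r}\rceil$. If $m_0$ is large, then $C(j/n)^{2/r}\le1/2$. Using $1-u\ge e^{-2u}$ on $[0,1/2]$, we deduce from (D.1) that
$$\sum_{1\le l\le m}\lambda_l^{2T}\ge c_1j,\qquad\sum_{l>m}\lambda_l^{2T}\le j\int_{m_0}^\infty e^{-2cu^{2/r}}\,du,$$
where $c_1=e^{-8C}$. Fix $m_0=m_0(r)$ so large that the integral is at most $c_1/2$. Then
$$\varphi(s)=\frac1{1-s}+Bs^T,\qquad B=\frac2{c_1j}\sum_{l\ge1}\gamma_l,$$
satisfies (3).

Since $1\le(1-s)\varphi(s)\le1+B/T$, formula (2) gives $\kappa(\varphi)\le1+B/T$. This is $O((n/m)^{1-2/r})$ for $r\ge3$ and $O(\log n)$ for $r=2$. The upper bound of Theorem 2 completes the proof. □

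## References

[1] R.R. Coifman, S. Lafon, Diffusion maps, Appl. Comput. Harmon. Anal. 21 (2006) 5–30.

[2] P.G. Doyle, J.L. Snell, Random Walks and Electric Networks, Math. Assoc. America, 1984.

[3] H. Qiu, E.R. Hancock, Clustering and embedding using commute times, IEEE Trans. Pattern Anal. Mach. Intell. 29 (2007) 1873–1890.

[4] Y. Lipman, R.M. Rustamov, T.A. Funkhouser, Biharmonic distance, ACM Trans. Graph. 29 (3) (2010).

[5] M.M. Bronstein, A.M. Bronstein, Shape recognition with spectral distances, IEEE Trans. Pattern Anal. Mach. Intell. 33 (2011) 1065–1071.

[6] G. Patanè, A unified definition and computation of Laplacian spectral distances, arXiv:1906.03900, 2019.

[7] P. Chebotarev, E. Shamis, The forest metrics for graph vertices, Electron. Notes Discrete Math. 11 (2002) 98–107.

[8] K. Löwner, Über monotone Matrixfunktionen, Math. Z. 38 (1934) 177–216.

[9] W.F. Donoghue, The interpolation of quadratic norms, Acta Math. 118 (1967) 251–270.

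[10] F. Gama, A. Ribeiro, J. Bruna, Diffusion scattering transforms on graphs, arXiv:1806.08829, 2018.

[11] D. Ageev, Y. Aizenbud, Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds, arXiv:2611.23573, 2026.

[12] U. von Luxburg, A. Radl, M. Hein, Hitting and commute times in large random neighborhood graphs, J. Mach. Learn. Res. 15 (2014) 1751–1798.

[13] W. Feller, An Introduction to Probability Theory and Its Applications, vol. II, second ed., Wiley, 1971.

[14] J. Bergh, J. Löfström, Interpolation Spaces: An Introduction, Springer, 1976.

[15] A. Bovier, M. Eckhoff, V. Gayrard, M. Klein, Metastability and low lying spectra in reversible Markov chains, Comm. Math. Phys. 228 (2002) 219–255.

[16] I. Benjamini, Instability of the Liouville property for quasi-isometric graphs and manifolds of polynomial volume growth, J. Theoret. Probab. 4 (1991) 631–637.

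[17] J. Ding, Y. Peres, Sensitivity of mixing times, Electron. Commun. Probab. 18 (2013).

[18] J. Hermon, On sensitivity of uniform mixing times, arXiv:1607.01672, 2016.
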